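# Pooling Subjects in Gaussian Graphical Models: When a Sparse Difference Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The brain networks of two populations are often compared by pooling the scans of each population and testing for differences between two Gaussian graphical models. In high dimension this relies on the difference being sparse, even when the networks are dense. Sparsity is motivated at the level of subjects, but pooled data estimate the harmonic mean of the subjects' precision matrices, which couples all edges. We ask whether a sparse difference survives this operation. Suppose that subjects vary through independent effects of relative size $\delta$, each involving at most $r$ nodes. When $r\delta^2$ is below an absolute constant, we prove that pooling changes the difference by a relative error of order $r\delta^2$ in entrywise $\ell_1$ norm. This holds in every dimension and for arbitrary well-conditioned networks. The rate is sharp, and $\ell_1$ cannot be replaced by any $\ell_q$ with $q<1$. Weak variation is also needed: with $r=8$ and $\delta$ close to one, a single changed edge can produce a pooled difference of $\ell_1$ norm $p^{1-\eta}$ on $p$ nodes, for any $\eta>0$.

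## 1 Introduction

In a Gaussian graphical model (GGM) of brain activity, connections between regions are entries of a precision matrix. A clinical study then looks for the entries that differ between patients and controls. Belilovsky, Varoquaux and Blaschko [1] argue that brain networks may be dense while their differences across subjects are sparse. They build this prior into a debiased fused lasso with an $\ell_1$ penalty on the difference.

In their autism study, they draw 2000 volumes from the control subjects and 100 from the patients, and fit one GGM to each collection. Each collection mixes subjects whose networks are not identical. If $H$ is the precision matrix of a random subject, the mixture has precision matrix $(\mathbb E H^{-1})^{-1}$ rather than $\mathbb E H$. The prior and the estimator therefore concern different objects. Even when patients differ from controls on exactly one edge, the two pooled networks can differ on every edge.

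How much spurious difference does pooling create? A bound in Frobenius norm is easy, but it allows an $\ell_1$ norm of order $p$, which would defeat an $\ell_1$ penalty. A Neumann series in the maximum row-sum norm can require the variation between subjects to be as small as $p^{-1/2}$.

We show that weak, independent and local variation changes the difference by an $\ell_1$ amount that does not depend on $p$, and we determine its order. No sparsity, decay or spatial structure is assumed of the networks or their inverses. We also show that the conclusion fails if any one of weakness, independence and locality is dropped.

Section 2 reviews earlier work. Section 3 gives the model, the main bound and its statistical consequences. Section 4 gives the matching lower bound and the counterexamples. The main proof is in Appendix A.

## 2 Background and Related Work

**Sparse Differences and Heterogeneous Subjects.** Methods for estimating [2] and testing [1, 3] a sparse difference treat each population as a single graphical model. Other work models the variation between subjects [4, 5] or adjusts for it [6]. The simulations in [5] show that ignoring it can greatly inflate the false positive rate. To our knowledge, no dimension-free $\ell_1$ bound on the effect of pooling has been given for dense networks.

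**Harmonic Means of Random Operators.** The closest mathematical results come from stochastic homogenization. Bourgain [7] studied $(\mathbb EH^{-1})^{-1}$ when $H$ is a Laplacian on $\mathbb Z^d$ with weakly random independent coefficients. He showed that its effective coefficient kernel decays like $|x|^{-2d+\varepsilon}$. Kim and Lemm [8] improved this to $|x|^{-3d+\varepsilon}$, and Duerinckx, Lemm and Pagano [9] treated continuum and correlated coefficients. Bhagwati and Lemm [10] recently obtained the sharp decay $|x|^{-3d}$.

These theorems concern elliptic operators in Euclidean geometry, where they give much more than summability. Our bound needs no geometry. It applies to every well-conditioned matrix, and it controls the response of the harmonic mean to a change in that matrix.

**Convergent Expansions.** Several ingredients of our proof have precedents. Gaussian calculus is applied to the harmonic mean in [9]. Keeping bounded resolvents unexpanded in order to obtain convergence is the idea of Rivasseau's loop vertex expansion [11]. The counting identity in Lemma 3 goes back to Battle and Federbush [12] and Speer [13]. Yang, Yau and Yin [14] bound resolvent diagrams using two disjoint spanning subgraphs. We combine these ideas in an expansion whose diagrams all become four-edge-connected when their two ends are joined, and whose total weight grows only exponentially with the order.

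## 3 Pooled Difference Networks

**Notation.** For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, while $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Note that $\|\cdot\|_*\le\|\cdot\|_1$. For vectors, $\|\cdot\|$ is the Euclidean norm. For real symmetric $M$ we write $|M|=(M^2)^{1/2}$.

A subject from population $k\in\{1,2\}$ has the $p\times p$ precision matrix
$$H_k=\Theta_k+\sum_{a\in\mathcal I}v_{k,a}M_a ,$$
where $\mathcal I$ is a finite set of effects. We make three assumptions.

* **(A1)** The average networks satisfy $I\preceq\Theta_k\preceq\kappa I$.
* **(A2)** Each $M_a$ is real symmetric and vanishes outside $S_a\times S_a$, where $|S_a|\le r$. For some $\delta<1$ and both $k$, we have $\sum_a|M_a|\preceq\delta\Theta_k$.
* **(A3)** For each $k$, the $v_{k,a}$ are independent, centered and valued in $[-1,1]$. The laws of $v_{1,a}$ and $v_{2,a}$ differ for at most $s$ indices $a$.

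These give $(1-\delta)\Theta_k\preceq H_k\preceq(1+\delta)\Theta_k$. Node effects $M_i=\delta e_ie_i^T$ have $r=1$. Edge effects $M_{ij}=m_{ij}(e_ie_j^T+e_je_i^T)$ have $r=2$, and satisfy (A2) if $\max_i\sum_j|m_{ij}|\le\delta$. Centered Bernoulli variables describe subjects who depart from a template on a random set of connections.

A volume from a subject has law $N(0,H_k^{-1})$. The pooled covariance and precision matrices are therefore $\bar\Sigma_k=\mathbb EH_k^{-1}$ and $\bar\Theta_k=\bar\Sigma_k^{-1}$. We compare the difference of interest with the one that pooled data estimate:
$$\Delta=\Theta_1-\Theta_2,\qquad \bar\Delta=\bar\Theta_1-\bar\Theta_2 .$$

When $s=0$ we may use the same effects in both populations. Then $\bar\Delta=\bar\Theta_1\,\mathbb E[H_1^{-1}\Delta H_2^{-1}]\,\bar\Theta_2$, so
$$\|\bar\Delta\|_F\le\frac{4\kappa^2}{(1-\delta)^2}\|\Delta\|_F .\tag{1}$$
This uses neither independence nor locality. For one changed edge it gives only $\|\bar\Delta\|_1=O(p)$.

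To see why more might hold, take node effects with uniform signs and write $\Sigma=\Theta^{-1}$. At fixed $p$, for $i\ne j$,
$$\bar\Theta_{ij}-\Theta_{ij}=-\delta^4\Sigma_{ij}^3+O(\delta^6).$$
The term linear in $\Sigma_{ij}$ has cancelled. The same cancellation explains the exponent $3d$ on the lattice [8, Remark 1.2]. The difficulty is to retain it at all orders, uniformly in $p$, although the number of pairings grows factorially.

### 3.1 Bounding the Pooling Bias

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. If (A1)–(A3) hold and $r\delta^2\le c$, then*
$$\|\bar\Delta-\Delta\|_1\le\mathcal E:=C\kappa\, r\delta^2\,\big(\|\Delta\|_*+rs\big).\tag{2}$$
*If in addition each node belongs to at most $D$ of the sets $S_a$, then for each population*
$$\max_i\sum_j\big|(\bar\Theta_k-\Theta_k)_{ij}\big|\le C\kappa\sqrt{rD}\,\delta^2.\tag{3}$$

Appendix A contains the proof. When $s=0$, inequality (2) says that pooling preserves the difference up to a relative $\ell_1$ error of $C\kappa r\delta^2$.

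### 3.2 Consequences for Difference Structure Discovery

**Spurious edges.** By (2), at most $\mathcal E/\tau$ entries have $\Delta_{ij}=0$ and $|\bar\Delta_{ij}|\ge\tau$. At the resolution $\tau\asymp n^{-1/2}$ of a study with $n$ subjects, a fixed difference thus creates $O(\sqrt n)$ visible spurious edges, whatever the dimension. The Frobenius bound (1) gives $O(n)$.

**The fused penalty.** Let $\beta_{k,i}$ and $\sigma_{k,i}^2$ be the coefficients and residual variance of the population least-squares regression of node $i$ on the others, in pooled population $k$. The vector $-\beta_{k,i}/\sigma_{k,i}^2$ is the off-diagonal part of column $i$ of $\bar\Theta_k$. Hence
$$\sum_i\big\|\beta_{1,i}/\sigma_{1,i}^2-\beta_{2,i}/\sigma_{2,i}^2\big\|_1\le\|\Delta\|_1+\mathcal E .$$
This supports the fused prior of [1] on pooled data, once the coefficients are divided by the residual variance. Without that division, a change in one residual variance rescales a whole dense row.

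**Estimation.** A standard argument now shows that the estimator of [2] is consistent for $\bar\Delta$ when $\log p=o(n)$ and $\kappa$, $\|\Delta\|_1$ and $rs$ are bounded. Let $\hat\Sigma_k$ be the average of the subjects' empirical second-moment matrices. Volumes from the same subject may be dependent. Define
$$\hat\Delta\in\arg\min\big\{\|X\|_1:\ \|\hat\Sigma_1X\hat\Sigma_2-\hat\Sigma_2+\hat\Sigma_1\|_\infty\le\lambda\big\}.$$

**Proposition 2.** *Assume (A1)–(A3) and $r\delta^2\le c$. Suppose each population supplies at least $n\ge\log p$ independent subjects. Let $R\ge\max(1,\|\Delta\|_1+\mathcal E)$ and $\lambda=C_1R\sqrt{\log p/n}$, with $C_1$ a large absolute constant. With probability at least $1-1/p$,*
$$\|\hat\Delta-\bar\Delta\|_F^2\le16C_1\kappa^2R^2\sqrt{\log p/n}.$$

*Proof.* Since $H_k^{-1}\preceq2I$, the entries of each subject's second-moment matrix have sub-exponential norm bounded by an absolute constant. Bernstein's inequality and a union bound give $\|\hat\Sigma_k-\bar\Sigma_k\|_\infty=O(\sqrt{\log p/n})$ for both $k$, with the stated probability. On this event, replacing $\hat\Sigma_k$ by $\bar\Sigma_k$ changes the matrix in the constraint by at most $\lambda$ in each entry, whenever $\|X\|_1\le R$.

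By Proposition 1, $\|\bar\Delta\|_1\le R$. Also $\bar\Sigma_1\bar\Delta\bar\Sigma_2=\bar\Sigma_2-\bar\Sigma_1$, so $\bar\Delta$ is feasible. The error $E=\hat\Delta-\bar\Delta$ therefore satisfies $\|E\|_1\le2R$ and $\|\bar\Sigma_1E\bar\Sigma_2\|_\infty\le2\lambda$. Finally $\bar\Sigma_k\succeq I/(2\kappa)$, so $\|E\|_F^2\le4\kappa^2\langle E,\bar\Sigma_1E\bar\Sigma_2\rangle\le16\kappa^2R\lambda$. ∎

## 4 Examples

In both examples the effects are uniform signs, $s=0$, and the populations differ on one edge.

### 4.1 A Hub Network

**Proposition 3.** *Let $0<\delta<1$, let $r,m\ge2$ be integers, and put $p=rm+2$. There is a model satisfying (A1)–(A3) with $\kappa=5$, in which $\Delta$ is one edge of unit weight and at least $r(r-1)m$ off-diagonal entries satisfy*
$$\Delta_{ij}=0,\qquad|\bar\Delta_{ij}|\ge\frac{\delta^2}{2000\,rm}.$$

*Proof.* Take two nodes $o,o'$ and disjoint groups $S_1,\dots,S_m$ of $r$ further nodes each. Put $u_0=(e_o+e_{o'})/\sqrt2$, $u_a=\mathbf 1_{S_a}/\sqrt r$ and $\bar u=m^{-1/2}\sum_{a\ge1}u_a$. With $t_1=1$ and $t_2=0$, let
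$$\Theta_k=3I-u_0\bar u^T-\bar uu_0^T+t_k(e_oe_{o'}^T+e_{o'}e_o^T),\qquad M_a=\delta u_au_a^T\quad(1\le a\le m).$$
The assumptions hold, and the span of $u_0,\dots,u_m$ is invariant under $H_k$. Write $d_a=(3+\delta v_a)^{-1}\in[\frac14,\frac12]$ and $\gamma_k=(3+t_k-\frac1m\sum_ad_a)^{-1}$. Block inversion gives
$$u_a^TH_k^{-1}u_b=d_a\mathbf 1_{a=b}+\gamma_kd_ad_b/m\qquad(a,b\ge1).$$
By exchangeability, $z=(u_1-u_2)/\sqrt2$ is an eigenvector of $\bar\Sigma_k$, with eigenvalue
$$\lambda_k=\mathbb Ed_1+\frac1{2m}\mathbb E\big[\gamma_k(d_1-d_2)^2\big]\le1 .$$
We have $\gamma_2-\gamma_1\ge1/12$ and $\mathbb E(d_1-d_2)^2\ge2\delta^2/81$. Therefore
$$u_1^T\bar\Delta u_1-u_1^T\bar\Delta u_2=z^T\bar\Delta z=\lambda_1^{-1}-\lambda_2^{-1}\ge\frac{\delta^2}{972\,m}.$$
One of the two terms on the left has modulus at least $\delta^2/(2000m)$.

Both $H_k$ act as $3I$ on vectors that are supported in one group and sum to zero, so $\bar\Delta$ annihilates these vectors. It follows that $\bar\Delta_{ij}=u_a^T\bar\Delta u_b/r$ for $i\in S_a$ and $j\in S_b$. By exchangeability, the claimed bound holds either for all entries within groups or for all entries between groups. ∎

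This example has three consequences.

1. **The rate in (2) is sharp.** We have $\|\bar\Delta-\Delta\|_1\ge r\delta^2\|\Delta\|_1/8000$. Thus, for fixed $\kappa\ge5$, $r\ge2$ and $s=0$, the relative $\ell_1$ error is uniformly small exactly when $r\delta^2$ is small.
2. **The norm is sharp.** For fixed $r,\delta$ and $0<q<1$, the sum $\sum_{ij}|\bar\Delta_{ij}|^q$ grows at least like $p^{1-q}$. The order $1/\tau$ for the number of spurious edges is also attained.
3. **Locality and independence are both needed.** With $m=2$, the $\ell_1$ error is at least of order $p\delta^2$. The two large effects can also be read as perfectly correlated node and edge effects, which satisfy (A2) with $r=2$ and the same $\delta$.

### 4.2 Strong Variation Between Subjects

One might expect the bound to stay dimension-free for every fixed $r$ and $\delta<1$, with a worse constant. This is false.

**Proposition 4.** *Let $m\ge2$ be an integer and $0<\xi<1$. Set*
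$$r=m^2+m+2,\qquad\delta=\frac{4\xi}{(1+\xi)^2},\qquad\eta=\frac{4\log(1/\xi)}{\log m}.$$
*For infinitely many $p$ there is a model satisfying (A1)–(A3) with $\kappa=3$, in which $\Theta_2=2I$, the difference $\Delta$ is one edge of weight at most one, and*
$$\|\bar\Delta\|_1\ge c_\xi\,p^{1-\eta}.$$
*Here $c_\xi>0$ depends only on $\xi$.*

The exponent approaches the maximum allowed by (1), either as $\delta\to1$ with $r=8$ or as $r\to\infty$ with any fixed $\delta>0$. The idea is to make local effects act as random sign changes of the interior nodes of a tree. Pooling then decorrelates these nodes from the leaves, so that they behave like latent variables [15].

*Proof.* We build the model with $\Theta_2=I$ and multiply all matrices by two at the end. Fix $K\ge2$. Consider strings $\omega$ whose first symbol lies in $\{1,2\}$ and whose later symbols lie in $\{1,\dots,m\}$. Write $\omega^-$ for $\omega$ without its last symbol.

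*The forest.* There are nodes $x_\omega$ for $1\le|\omega|\le K+1$ and $y_\omega$ for $1\le|\omega|\le K$. We identify $y_\omega=x_\omega$ when $|\omega|=K$. For $|\omega|<K$, the only child of $x_\omega$ is $y_\omega$. The children of $y_\omega$ are $x_{\omega1},\dots,x_{\omega m}$. The forest has roots $x_1,x_2$, has $2K$ levels and $2m^K$ leaves, and has $p\le8m^K$ nodes.

Let $\gamma=2\xi/(1+\xi^2)$. For a non-leaf node $z$, let $c_z$ be the indicator of its children, normalized to unit length. Put
$$B_z=\tfrac\gamma2(e_zc_z^T+c_ze_z^T),\qquad B=\sum_zB_z .$$

*The effects.* For $0\le|\omega|<K$ define
$$M_\omega=-B_{x_\omega}-\sum_{\omega':\,\omega'^-=\omega}B_{y_{\omega'}},$$
omitting the first term for the empty string. The summands have disjoint supports, with at most $r$ nodes in total. Every $B_z$ occurs in exactly one $M_\omega$. Since the $c_z$ are orthonormal,
$$\sum_\omega|M_\omega|=\tfrac\gamma2\sum_z(e_ze_z^T+c_zc_z^T)\preceq\gamma I.$$
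Let $\Theta_1$ be $I$ plus an edge of weight $t=(1-\gamma)/2$ between the two roots. Its spectrum lies in $[1-t,1+t]\subset[\frac12,\frac32]$. Since $\gamma/(1-t)=\delta$, assumption (A2) holds.

*The sign change.* Let $S$ be the diagonal matrix with entries

* $v_{\omega^-}$ at $x_\omega$, for $|\omega|\le K$;
* $v_{\omega^-}v_\omega$ at $y_\omega$, for $|\omega|<K$;
* $1$ at the leaves.

The product of these entries is $v_\omega$ along the edge $x_\omega y_\omega$, is $v_{\omega^-}$ along each edge from $y_\omega$ to a child, and is $1$ between the roots. Hence $H_k=S(\Theta_k-B)S$. The entries of $S$ at non-leaves have mean zero. So $\bar\Sigma_k$ vanishes between leaves and non-leaves, and its leaf block equals that of $(\Theta_k-B)^{-1}$.

*The pooled difference.* The span of the normalized level indicators is invariant under $\Theta_k-B$. On it, $\Theta_2-B$ acts as the $2K\times2K$ tridiagonal matrix $P$ with diagonal $1$ and off-diagonal $-\gamma/2$, and $\Theta_1-B$ acts as $P+te_1e_1^T$. The normalized leaf indicator $u$ is thus an eigenvector of $\bar\Sigma_k$. Its eigenvalue $\lambda_k\le(1-\gamma)^{-1}$ is the last diagonal entry of the corresponding inverse.

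The Sherman–Morrison formula and the recursion for tridiagonal determinants give
$$\lambda_2-\lambda_1=\frac{t\,(P^{-1})_{1,2K}^2}{1+t(P^{-1})_{11}},\qquad(P^{-1})_{1,2K}=\frac{(1-\xi^4)\,\xi^{2K-1}}{1-\xi^{4K+2}}.$$
The first denominator is at most $3/2$. Therefore $u^T\bar\Delta u=\lambda_1^{-1}-\lambda_2^{-1}\ge c'_\xi\,\xi^{4K}$, and
$$\|\bar\Delta\|_1\ge2m^K\,u^T\bar\Delta u\ge2c'_\xi\,m^Km^{-\eta K}\ge\tfrac14c'_\xi\,p^{1-\eta}.\qquad∎$$

## 5 Conclusions

Under weak, independent and local variation, pooling can destroy exact sparsity but preserves the difference in $\ell_1$. The worst-case relative error is of order $r\delta^2$, however large and dense the networks are. Stronger variation can amplify one edge by nearly a factor $p$.

Three limitations remain. Our constants are not optimized and are far too conservative for numerical use. We have not located the boundary between Propositions 1 and 4; in particular, we do not know whether node and edge effects alone can cause divergence. Finally, a test on pooled data still concerns $\bar\Delta$. Our bound limits how many entries are appreciably biased, but it does not identify them.

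## References

[1] E. Belilovsky, G. Varoquaux, M. Blaschko. Testing for differences in Gaussian graphical models: applications to brain connectivity. NIPS, 2016. arXiv:1512.08643.

[2] S. D. Zhao, T. T. Cai, H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

[3] B. Kim, S. Liu, M. Kolar. Two-sample inference for high-dimensional Markov networks. arXiv:1905.00466.

[4] M. Narayan, G. I. Allen. Mixed effects models for resampled network statistics improves statistical power to find differences in multi-subject functional connectivity. *Front. Neurosci.*, 2016.

[5] K. Yue, E. Lila, A. Shojaie. Inference for heterogeneous graphical models using doubly high-dimensional linear-mixed models. arXiv:2403.10034.

[6] J. Fan, H. Liu, W. Wang, Z. Zhu. Heterogeneity adjustment with applications to graphical model inference. arXiv:1602.05455.

[7] J. Bourgain. On a homogenization problem. *J. Stat. Phys.*, 2018.

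[8] J. Kim, M. Lemm. On the averaged Green's function of an elliptic equation with random coefficients. arXiv:1804.10260.

[9] M. Duerinckx, M. Lemm, F. Pagano. On Bourgain's approach to stochastic homogenization. arXiv:2406.09909.

[10] M. Bhagwati, M. Lemm. On the Bourgain–Spencer conjecture for annealed Green's functions. arXiv:2612.20372.

[11] V. Rivasseau. Constructive matrix theory. *JHEP*, 2007.

[12] G. Battle, P. Federbush. A note on cluster expansions, tree graph identities, extra $1/N!$ factors. *Lett. Math. Phys.*, 1984.

[13] E. Speer. Combinatoric identities for cluster expansions. *Comm. Math. Phys.*, 1986.

[14] F. Yang, H.-T. Yau, J. Yin. Delocalization and quantum diffusion of random band matrices in high dimensions I: self-energy renormalization. arXiv:2104.12048.

[15] V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.

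[16] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.

[17] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.

## A Analysis of the Pooled Precision Matrix

Put $\epsilon=2\sqrt r\,\delta$ and take $c=720^{-4}/16$. The hypothesis $r\delta^2\le c$ then reads $720^2\epsilon\le1/2$, and it implies $\delta\le1/18$. Until the final proof we consider one population and drop the index $k$.

We first replace each effect by a smooth, complex-valued function of a Gaussian variable. The construction sweeps its law onto a circle with the Poisson kernel. This lets us use derivatives even when the effects are discrete.

**Lemma 1** (Gaussian Representation). *For each probability law $\mu$ on $[-1,1]$ there is a smooth $\psi:\mathbb R\to\mathbb C$ such that, for $g\sim N(0,1)$ and all $j\ge1$,*
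$$|\psi|=9,\qquad|\psi^{(j)}|\le180^j\,j!,\qquad\mathbb E\,\psi(g)^j=\int x^j\,d\mu .$$

*Proof.* Let $\mu_j$ be the moments of $\mu$, and put $u(\theta)=2\sum_{j\ge1}9^{-j}\mu_j\sin(j\theta)/j$. On the strip $|\mathrm{Im}\,\theta|\le1/2$,
$$|u'(\theta)|\le2\sum_{j\ge1}(e^{1/2}/9)^j<1/2.$$
As $u$ is real on the real axis, $|\mathrm{Im}\,u|\le1/4$ on this strip. For $|\mathrm{Im}\,t|<1/4$, the map $\theta\mapsto t-u(\theta)$ is therefore a contraction of the strip into itself. Its fixed point $Q(t)$ is holomorphic in $t$, and real for real $t$.

Let $\Phi$ be the entire extension of the normal distribution function. For $|y|\le1/12$,
$$2\pi|\mathrm{Im}\,\Phi(x+iy)|\le\sqrt{2\pi}\,|y|\,e^{y^2/2}<1/4.$$
So $\psi=9\exp(iQ(2\pi\Phi))$ is holomorphic near this smaller strip, and bounded on it by $9e^{1/2}<15$. Cauchy's estimate gives $|\psi^{(j)}|\le15\cdot12^jj!$ on the real axis.

Finally, $Q$ inverts $\theta\mapsto\theta+u(\theta)$, which fixes $0$ and $2\pi$. The angle $Q(2\pi\Phi(g))$ thus has density $(1+u')/2\pi$ on $[0,2\pi]$. Integrating $9^je^{ij\theta}$ against this density gives $\mu_j$. ∎

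Let $\psi_a$ represent the law of $v_a$. For $z\in\mathbb R^{\mathcal I}$, define
$$V(z)=\sum_a\psi_a(z_a)M_a,\qquad G(z)=(\Theta+V(z))^{-1}.$$
From now on, expectations are over a standard Gaussian argument $g\in\mathbb R^{\mathcal I}$. Write $M_a=A_aJ_aA_a$, with $A_a=|M_a|^{1/2}$ and $\|J_a\|\le1$. The matrix $A_a$ vanishes outside $S_a\times S_a$, and $\|A_a\|^2\le\kappa\delta$.

**Lemma 2** (Resolvent Bounds). *The inverse $G(z)$ exists for every $z$, satisfies $G^T=G$, and has $\mathbb EG=\bar\Sigma$. For every $z$, all $a,b$ and every vector $f$,*
$$\|A_aGA_b\|\le2\delta,\qquad\sum_b\|A_aGA_b\|_F^2\le\epsilon^2,\qquad\sum_a\|A_aGf\|^2\le4\delta\|f\|^2 .$$

*Proof.* The matrices $U_a=A_a\Theta^{-1/2}$ have rank at most $r$ and satisfy $\sum_aU_a^TU_a\preceq\delta I$. By Cauchy–Schwarz, $\Theta^{-1/2}V\Theta^{-1/2}=\sum_a\psi_aU_a^TJ_aU_a$ has norm at most $9\delta\le1/2$. Hence $G=\Theta^{-1/2}Z\Theta^{-1/2}$ with $\|Z\|\le2$, and the Neumann series of $G$ converges uniformly. Its terms are polynomials in the independent variables $\psi_a(g_a)$, so Lemma 1 gives $\mathbb EG=\mathbb EH^{-1}$.

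Now $A_aGA_b=U_aZU_b^T$, which gives the first bound. The other two follow from
$$\sum_b\|U_aZU_b^T\|_F^2\le\delta\|U_aZ\|_F^2\le4r\delta^2,\qquad\sum_a\|U_aZ\Theta^{-1/2}f\|^2\le4\delta\|f\|^2.\qquad∎$$

For a function $Y$ on $\mathbb R^{\mathcal I}$, let
$$TY(z)=\int_0^1\mathbb E_\zeta\,Y\big(\rho z+\sqrt{1-\rho^2}\,\zeta\big)\,d\rho,$$
where $\zeta$ is standard Gaussian. The classical Gaussian covariance identity states that
$$\mathbb E[XY]=\mathbb EX\,\mathbb EY+\sum_a\mathbb E[\partial_aX\;T\partial_aY].$$
It follows by differentiating $\mathbb E[X(g)Y(\rho g+\sqrt{1-\rho^2}\zeta)]$ in $\rho$ and integrating by parts. We apply it entrywise to complex matrix functions, all of which are bounded with bounded derivatives of every order.

Since $\partial_aG=-G\,\psi_a'M_a\,G$, the identity gives
$$\mathbb E[GY]=\bar\Sigma\,\mathbb EY-\mathbb E[G\,\mathcal KY],\qquad\mathcal KY(z):=\sum_a\psi_a'(z_a)M_aG(z)\,T\partial_aY(z).$$
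We start from $I=\bar\Sigma\Theta+\mathbb E[GV]$, iterate, and multiply by $\bar\Theta$. As $\mathbb EV=0$, for every $n_0\ge1$ we get
$$\bar\Theta-\Theta=\sum_{n=1}^{n_0-1}(-1)^n\,\mathbb E\,\mathcal K^nV+(-1)^{n_0}\,\bar\Theta\,\mathbb E[G\,\mathcal K^{n_0}V].\tag{4}$$

We describe the terms of (4) by words. A word of order zero is a single letter. A word of order $n+1$ is obtained from one of order $n$ by either of two moves:

* **(a)** put a letter that already occurs at the front;
* **(b)** insert a new letter between two adjacent positions, and also put it at the front.

The first move must be (a). So a word $w=w_0\cdots w_L$ of order $n\ge1$ with $N$ distinct letters has $N\le n\le L\le2n-1$.

A *word sum* is a matrix of the form
$$W=\sum_\alpha\chi(\alpha)\,M_{\alpha_0}G(z_1)M_{\alpha_1}\cdots G(z_L)M_{\alpha_L},\qquad\chi(\alpha)=\prod_{\ell=0}^L\frac{\psi_{\alpha_\ell}^{(j_\ell)}(y_{\ell,\alpha_\ell})}{180^{j_\ell}\,j_\ell!}.\tag{5}$$
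Here $\alpha$ ranges over all maps from the letters of $w$ to $\mathcal I$, not necessarily injective, and $\alpha_\ell=\alpha(w_\ell)$. The integers $j_\ell\ge1$ and the points $y_\ell,z_\ell\in\mathbb R^{\mathcal I}$ do not depend on $\alpha$. By Lemma 1, $|\chi|\le1$.

**Lemma 3** (Word Expansion). *For $n\ge1$ and $z\in\mathbb R^{\mathcal I}$, we have $\mathcal K^nV(z)=\int W\,d\nu_{n,z}$, where $\nu_{n,z}$ is a signed measure on the data $(w,(j_\ell),(y_\ell),(z_\ell))$ of word sums of order $n$. Its total variation is at most $720^{2n}$, and it depends neither on $\Theta$ nor on the $\psi_a$.*

*Proof.* Put $g^{(n)}=z$ and $g^{(m-1)}=\rho_mg^{(m)}+\sqrt{1-\rho_m^2}\,\zeta^{(m)}$, with independent standard Gaussian vectors $\zeta^{(m)}$. Let
$$Y_0=\psi_{a_0}(g^{(0)}_{a_0})M_{a_0},\qquad Y_m=\psi'_{a_m}(g^{(m)}_{a_m})M_{a_m}G(g^{(m)})\quad(1\le m\le n).$$
Unfolding the definition of $\mathcal K$ gives
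$$\mathcal K^nV(z)=\int_{[0,1]^n}\mathbb E_\zeta\sum_{a_0,\dots,a_n}Y_n\,\partial_{a_n}\big(Y_{n-1}\,\partial_{a_{n-1}}(\cdots Y_1\,\partial_{a_1}Y_0)\big)\,d\rho .$$
Here $\partial_{a_l}$ differentiates in coordinate $a_l$ of $g^{(l-1)}$, with $\rho$ and the $\zeta^{(m)}$ held fixed.

*Shape of the terms.* Expand by the product rule, innermost derivative first. If $\partial_{a_l}$ falls on a scalar factor $\psi_a^{(j)}$, it forces $a_l=a$ and raises $j$ by one. Multiplying by $Y_l$ then performs move (a). If it falls on a factor $G$, it replaces that factor by $-G\psi'_{a_l}M_{a_l}G$. Multiplying by $Y_l$ then completes move (b).

After summing the indices, each term is therefore a word sum of order $n$, whose points are among the $g^{(m)}$. It is multiplied by a sign, a monomial in $\rho$, and $\prod_\ell180^{j_\ell}j_\ell!$. Each step adds two to $\sum_\ell j_\ell$, so this sum equals $2n$. This defines $\nu_{n,z}$ without reference to $\Theta$ or the $\psi_a$.

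*The integral over $\rho$.* Let $\pi(l)<l$ be the index of the factor $Y_m$ within which $\partial_{a_l}$ falls. Put $d_m=|\pi^{-1}(m)|$ for $0\le m<n$, so that $\sum_md_m=n$. For derivative $l$, the chain rule contributes $\rho_{\pi(l)+1}\cdots\rho_{l-1}$. The monomial thus integrates to $\prod_{m=1}^nh_m^{-1}$, where
$$h_m=\#\{l\ge m:\pi(l)<m\}=d_0+\dots+d_{m-1}-(m-1).$$

*Terms with a given $\pi$.* Suppose $d$ derivatives fall within $Y_m$, where $m\ge1$. A resulting term is specified by the set $C_0$ of derivatives assigned to the leading scalar factor, and by the ordered list of nonempty sets $C_1,\dots,C_q$ assigned to the inserted scalar factors. It contributes
$$(|C_0|+1)!\prod_{i\ge1}|C_i|!\le2^d\prod_{i\ge0}|C_i|!$$
to $\prod_\ell j_\ell!$. There are $2^d$ possible lists of sizes, and each arises from $d!/\prod_i|C_i|!$ choices of sets. These contributions sum to at most $4^dd!$. The factor $Y_0$ contributes $d_0!$. Hence the total variation is at most
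$$180^{2n}\,4^n\sum_\pi\frac{\prod_{m=0}^{n-1}d_m!}{\prod_{m=1}^nh_m}.\tag{6}$$

*The sum over $\pi$.* Fix a sequence $(d_m)$ that occurs. It determines $(h_m)$. Choose $\pi^{-1}(n-1),\dots,\pi^{-1}(0)$ in this order. When $\pi^{-1}(m)$ is chosen, exactly $h_{m+1}$ indices are available. So there are $\prod_m\binom{h_{m+1}}{d_m}$ such maps $\pi$. Using $h_1=d_0$, $h_{m+1}-d_m=h_m-1$ and $h_n=1$, we find
$$\prod_{m=0}^{n-1}d_m!\binom{h_{m+1}}{d_m}=h_1!\prod_{m=1}^{n-1}\frac{h_{m+1}!}{(h_m-1)!}=\prod_{m=1}^nh_m .$$
Each sequence $(d_m)$ thus contributes exactly one to the sum in (6). There are at most $\binom{2n-1}n\le4^n$ sequences, so (6) is at most $720^{2n}$. ∎

The next lemma sums over the labels using only Euclidean row norms. This is the step that removes the dimension.

**Lemma 4** (Two Spanning Trees). *Let $w_0\cdots w_L$ be a word of positive order, let $\ell^*\in\{1,\dots,L\}$, and let $x,x'$ be letters of the word, possibly equal. Let $F_\ell$ be symmetric nonnegative kernels on $\mathcal I$ with $\sum_bF_\ell(a,b)^2\le\epsilon^2$ for all $a$. For all nonnegative vectors $u,u'$,*
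$$\sum_\alpha u_{\alpha(x)}\,u'_{\alpha(x')}\prod_{\ell\ne\ell^*}F_\ell(\alpha_{\ell-1},\alpha_\ell)\le\|u\|\,\|u'\|\,\epsilon^{L-1}.$$

*Proof.* Form the multigraph on the letters with edges $\{w_{\ell-1},w_\ell\}$ and a closing edge $\{w_L,w_0\}$. We claim that every nontrivial bipartition of the letters is crossed by at least four edges.

The crossing edges count the changes of side in the word, read cyclically. Inserting a position cannot reduce this count. By induction on the order, it suffices to consider the bipartition that isolates the new letter after move (b). Both occurrences of that letter are flanked by old letters, which gives four changes. This proves the claim.

A partition of the letters into $q\ge2$ parts is therefore crossed by at least $2q$ edges. At least $2(q-1)$ of them remain after deleting the closing edge and edge $\ell^*$. The theorem of Tutte and Nash-Williams [16, 17] states that a multigraph has two edge-disjoint spanning trees if and only if every partition of its vertices into $q$ parts is crossed by at least $2(q-1)$ edges. Let $\mathcal T,\mathcal T'$ be two such trees among the remaining edges.

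Bound each factor outside the trees by $\epsilon$. By Cauchy–Schwarz, the sum that is left is at most
$$\Big(\sum_\alpha u_{\alpha(x)}^2\prod_{\ell\in\mathcal T}F_\ell^2\Big)^{1/2}\Big(\sum_\alpha u'^{\,2}_{\alpha(x')}\prod_{\ell\in\mathcal T'}F_\ell^2\Big)^{1/2}.$$
Root the trees at $x$ and $x'$ respectively, and sum from the leaves inward. Each tree edge contributes at most $\epsilon^2$ inside its bracket, and the roots contribute $\|u\|^2$ and $\|u'\|^2$. ∎

We can now prove the main bound.

**Proposition 1** (restated). *If (A1)–(A3) hold and $r\delta^2\le720^{-4}/16$, then (2) and (3) hold with $C=48\cdot720^2$.*

*Proof.* Apart from $\chi(\alpha)$, a summand of (5) equals
$$A_{\alpha_0}J_{\alpha_0}X_1J_{\alpha_1}X_2\cdots X_LJ_{\alpha_L}A_{\alpha_L},\qquad X_\ell=A_{\alpha_{\ell-1}}G(z_\ell)A_{\alpha_\ell}.$$
For any matrices $X_\ell$, such a product has at most $r^2$ nonzero entries. Its $\ell_1$ norm is thus at most $r$ times its Frobenius norm, and hence at most
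$$r\kappa\delta\prod_{\ell=1}^L\|X_\ell\|_F.\tag{7}$$
By Lemma 2, the kernels $F_\ell(a,b)=\|A_aG(z_\ell)A_b\|_F$ satisfy the hypotheses of Lemma 4, for either population.

*Convergence.* Bound one factor of (7) by $\epsilon$ and apply Lemma 4 with $u=u'=\mathbf 1$. This gives $\|W\|_1\le r\kappa\delta|\mathcal I|\epsilon^n$ for a word sum of order $n$. By Lemma 3, $\|\mathcal K^nV(z)\|_1\le r\kappa\delta|\mathcal I|\,2^{-n}$, uniformly in $z$. The remainder in (4) therefore tends to zero, and
$$\bar\Theta_k-\Theta_k=\sum_{n\ge1}(-1)^n\,\mathbb E\int W_k\,d\nu_{n,g}.\tag{8}$$
The measures $\nu_{n,g}$ are the same for both populations.

*Comparing the populations.* Let $\mathcal J$ be the set of effects whose laws differ, so $|\mathcal J|\le s$. Choose $\psi_{1,a}=\psi_{2,a}$ for $a\notin\mathcal J$. We pass from $W_1$ to $W_2$ by replacing the $L$ resolvents one at a time, and then replacing $\chi_1$ by $\chi_2$.

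Write $\Delta=\sum_i\lambda_if_if_i^T$ with orthonormal $f_i$. At any point $z$,
$$G_2-G_1=\sum_i\lambda_i\,G_1f_if_i^TG_2+\sum_{e\in\mathcal J}(\psi_{1,e}-\psi_{2,e})\,G_1M_eG_2 .$$
Consequently
$$\|A_a(G_2-G_1)A_b\|_F\le\sum_i|\lambda_i|\,\|A_aG_1f_i\|\,\|A_bG_2f_i\|+18\sum_{e\in\mathcal J}\|A_aG_1A_e\|_F\,\|A_bG_2A_e\|_F .$$
The right side is a sum of products $u_au'_b$. By Lemma 2, the corresponding values of $\|u\|\|u'\|$ add up to at most
$$4\delta\|\Delta\|_*+18s\epsilon^2\le4\delta(\|\Delta\|_*+rs).$$
Apply (7) and Lemma 4, taking $\ell^*$ to be the position of the replaced resolvent and $x,x'$ its two neighboring letters. Each replacement changes the word sum, in $\ell_1$ norm, by at most
$$4\kappa r\delta^2(\|\Delta\|_*+rs)\,\epsilon^{L-1}.$$

For the last step, $|\chi_1(\alpha)-\chi_2(\alpha)|\le2\sum_x\mathbf 1\{\alpha(x)\in\mathcal J\}$, where $x$ runs over the $N$ letters. Bound one factor of (7) by $\epsilon$, and apply Lemma 4 with $x'=x$ and $u=u'=\mathbf 1_{\mathcal J}$. This step costs at most
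$$2Ns\,r\kappa\delta\,\epsilon^L\le4N\kappa r\delta^2\,rs\,\epsilon^{L-1}.$$
Since $N\le n\le L\le2n$, we obtain
$$\|W_1-W_2\|_1\le12n\,\kappa r\delta^2(\|\Delta\|_*+rs)\,\epsilon^{n-1}.$$
Inequality (2) now follows from (8), Lemma 3 and
$$\sum_{n\ge1}12n\cdot720^{2n}\epsilon^{n-1}\le48\cdot720^2 .$$

*One population.* Row $i$ of a summand of (5) has at most $r$ nonzero entries. Using $\|X_1\|\le2\delta$, its $\ell_1$ norm is at most
$$2\delta\sqrt{r\kappa\delta}\;\|A_{\alpha_0}e_i\|\prod_{\ell\ge2}\|X_\ell\|_F .$$
At most $D$ of the vectors $A_ae_i$ are nonzero, so $\sum_a\|A_ae_i\|\le\sqrt{D\kappa\delta}$. Apply Lemma 4 with $\ell^*=1$, $x=x'=w_0$ and $u_a=u'_a=\|A_ae_i\|^{1/2}$. Row $i$ of $W$ then has $\ell_1$ norm at most $2\kappa\sqrt{rD}\,\delta^2\epsilon^{n-1}$. Summing (8) gives (3). ∎
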